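\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\Xset}{\mathcal X}
\newcommand{\Yset}{\mathcal Y}
\newcommand{\Pset}{\mathcal P}
\newcommand{\Zset}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Var}{\operatorname{Var}}

\title{Bias-Corrected Non-Expansive Two-Time-Scale Stochastic Approximation: A Short Proof Using Only Second Moments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sarkar and Aggarwal accelerated non-expansive two-time-scale stochastic approximation by adding a preconditioned fast residual to the slow oracle. After $T$ samples, the last iterate has mean-square residual $T^{-1/3+o(1)}$ in their nested method and $T^{-1/2+o(1)}$ in their single-loop method. Their analysis bounds the mean square of a quadratic bias. In the single loop, this calls for second- and fourth-moment recursions for two coupled trackers, followed by a burn-in argument.

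We prove both results, for the same algorithms and parameters, without any fourth-moment estimate. The single-loop proof computes the conditional mean and variance of one potential: a smoothed slow distance plus a multiple of the squared tracking error. It needs no burn-in, and bounded variance replaces the fourth-moment and almost-sure bounds on the noise. With decreasing stepsizes, the same potential gives $O(T^{-1/2})$ at every time.
\end{abstract}

\section{Introduction}

In two-time-scale stochastic approximation (TTSA), a fast iterate
\[
 X_{k+1}=\Pi_{\Xset}\bigl[X_k+\alpha\bigl(f(X_k,Y_k)-X_k+\text{noise}\bigr)\bigr]
\]
follows the fixed point $x^*(Y_k)$ of a contraction $f(\cdot,Y_k)$. Meanwhile the slow iterate $Y_k$, with stepsize $\beta\ll\alpha$, seeks a fixed point of
\[
 h(y):=g(x^*(y),y).
\]
We assume that $h$ is non-expansive and measure progress by $\E\norm{h(Y_k)-Y_k}^2$.

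Using $g(X_k,Y_k)$ in place of $h(Y_k)$ makes an error that is linear in $X_k-x^*(Y_k)$. Sarkar and Aggarwal~\cite{SA} use instead
\begin{equation}\label{eq:H}
 H(x,P,y):=g(x,y)+P\bigl(f(x,y)-x\bigr).
\end{equation}
For the right matrix $P=P_*(y)$ the error becomes quadratic. Combined with a Tikhonov anchor, this gives the rate $T^{-1/3+o(1)}$ when $P_*$ is known and $x^*$ is computed by inner loops~\cite[Theorem~7.3]{SA}. Their strongest result is the rate $T^{-1/2+o(1)}$ for a single loop that learns both $x^*$ and $P_*$~\cite[Theorem~8.1]{SA}.

Most of the work in their proof goes into bounding the mean square of the bias at each time. Since the bias is quadratic, this is a fourth-moment problem. They derive second- and fourth-moment recursions for the fast iterate and feed them into two more for the preconditioner. They then bound a convolution of the transients, estimate the product of the two errors, and restart the slow analysis after a burn-in~\cite[Appendix~H]{SA}.

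Our observation is that this mean-square estimate is unnecessary. Let $d_k$ be the distance from $Y_k$ to the anchored fixed point, and let $v_k$ be the \emph{squared} tracking error. In one step the bias adds $O(\beta v_k)$ to $d_k$, while the fast contraction removes a fraction of order $\alpha$ from $v_k$. The second effect pays for the first in
\[
 d_k+wv_k,\qquad w\asymp\beta/\alpha .
\]
Moreover, $v_k$ moves by $O(\alpha)$ per step in root mean square, so $wv_k$ moves by $O(\beta)$. This is the size of the noise that the slow iterate already has. We can therefore take the conditional mean of the potential first and square afterwards. Only the mean of $v_k$ counts as bias, and its fluctuation counts as noise.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{One potential for the single-loop theorem.}
Theorem~\ref{thm:single} contains \cite[Theorem~8.1]{SA} and assumes only bounded variance of the noise. Under this assumption the intermediate bias estimate of \cite{SA} fails (Remark~\ref{rem:example}), so the two proofs differ in substance.
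\item \textbf{The nested theorems by earlier conditioning.}
In the nested method, the same idea amounts to conditioning before the inner loop rather than after it. A telescoping second-moment bound then gives \cite[Theorems~7.2 and~7.3]{SA}; see Theorem~\ref{thm:nested}.
\item \textbf{No loss in the exponent.}
As a by-product, a schedule that depends on neither the horizon nor the problem constants attains $O(T^{-1/2})$; see Theorem~\ref{thm:anytime}.
\end{enumerate}

\section{Related work and positioning}

\paragraph{Non-expansive TTSA.}
Chandak~\cite{Chandak} proved the rate $T^{-1/4+o(1)}$ for the uncorrected recursion. The algorithms studied here, and the rates that we reprove, are due to Sarkar and Aggarwal~\cite{SA}. We keep their comparison with the Tikhonov fixed point. We know of no other proof of their single-loop theorem.

\paragraph{Adjoint iterations.}
The function \eqref{eq:H} is a Lagrangian with multiplier $P$. Its second-order accuracy is the classical adjoint correction~\cite{PG,GF}. Iterating a state and its adjoint together is known as piggyback iteration~\cite{GF}, and Flynn~\cite{Flynn} shows that the joint map contracts in a suitable product norm. Lemma~\ref{lem:joint} is a version of these known facts.

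\paragraph{Lyapunov functions for two time scales.}
Weighting the fast error by $\beta/\alpha$ is standard. Doan~\cite{Doan} combines two squared errors in this way, and Han, Li, and Zhang~\cite{HLZ} combine two fourth powers to control nonlinear remainders. Our potential pairs the first power of the slow error with the second power of the fast error. It is in the spirit of perturbed Lyapunov functions~\cite{KY}, and deducing moments from a drift bound and an increment bound is familiar from drift analysis~\cite{Hajek}. Mean-square tracking of a moving target is also standard; see, for example, \cite{CDH}.

\paragraph{Anytime anchoring.}
Theorem~\ref{thm:anytime} borrows the comparison with a noiseless trajectory from single-level analyses~\cite{Sohrabi,ZLS,TCS}. Its slow stepsize $k^{-3/4}$ and anchor weight $1/k$ appear in \cite{Sohrabi}.

\paragraph{Summary of positioning.}
What we add is the mixed-degree potential and the resulting removal of fourth moments. The citations above give credit only: no result from them is used in the proofs.

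\section{Setting and assumptions}

Vectors carry the Euclidean norm and matrices the Frobenius norm, unless marked otherwise. The symbol $\Pi$ denotes the nearest-point projection. Every iterate starts in the set onto which it is projected.

\subsection{Mean fields and oracles}

\begin{assumption}[Fast and reduced maps]\label{ass:maps}
The sets $\Xset\subset\R^{d_x}$ and $\Yset\subset\R^{d_y}$ are compact and convex. For some $\mu\in[0,1)$ and each $y\in\Yset$, the map $f(\cdot,y)$ is a $\mu$-contraction whose fixed point $x^*(y)$ lies in $\Xset$. The map $h$ is non-expansive from $\Yset$ to itself. We fix an anchor $u\in\Yset$ and put $D:=\diam\Yset$.
\end{assumption}

\begin{assumption}[Bounded variance]\label{ass:noise}
A query at $(x,y)\in\Xset\times\Yset$ returns a fresh sample $\mathsf F(x,y)$ or $\mathsf G(x,y)$. Given the past, these have means $f(x,y)$ and $g(x,y)$ and mean-square errors at most $\sigma^2$.
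\end{assumption}

\subsection{Smoothness and online access}

\begin{assumption}[Smoothness in the fast variable]\label{ass:smooth}
For $y\in\Yset$, the maps $f(\cdot,y)$ and $g(\cdot,y)$ are differentiable near $\Xset$. On $\Xset$, their Jacobians are Lipschitz uniformly in $y$, and $\norm{\nabla_xf}_{\rm op}\le\mu$. A compact convex set $\Pset$ contains all the matrices
\[
 P_*(y):=\nabla_xg(x^*(y),y)\bigl(I-\nabla_xf(x^*(y),y)\bigr)^{-1},\qquad y\in\Yset .
\]
\end{assumption}

\begin{assumption}[Online tracking]\label{ass:online}
The maps $x^*$ and $P_*$ are Lipschitz on $\Yset$. Fresh samples $\mathsf A(x,y)$ and $\mathsf C(x,y)$ are available. Given the past, they have means $I-\nabla_xf(x,y)$ and $\nabla_xg(x,y)$ and mean-square errors at most $\sigma^2$.
\end{assumption}

\begin{remark}[Relation to the original hypotheses]
In each result that we reprove, our hypotheses follow from those of \cite{SA}. For their nested corrected theorem, take $\Pset$ to be a large ball, which is possible because they assume $\nabla_xg$ bounded. We drop the fourth moments in their Assumptions~3.4 and~3.8 and the almost-sure bounds in their Assumption~3.9.
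\end{remark}

We write $\F_k$ for the information available at the start of slow iteration $k$, and $\E_k,\Var_k$ for the mean and variance given $\F_k$. The constant $C$ may change from line to line. It depends only on the data in the assumptions and, in Theorem~\ref{thm:nested}, on the inner stepsize constants $\eta_0,t_0$.

\section{Bias correction and the anchored slow step}

\subsection{The state and the preconditioner as one fast variable}

For $z=(x,P)\in\Zset:=\Xset\times\Pset$, define
\[
 J(z,y):=\nabla_xg(x,y)+P\nabla_xf(x,y),\qquad
 \Phi(z,y):=\bigl(f(x,y),J(z,y)\bigr),\qquad
 z^*(y):=\bigl(x^*(y),P_*(y)\bigr).
\]
Let $L\ge1$ be a Lipschitz constant of $J$ in $x$, uniform over $\Pset\times\Yset$. Put
\[
 \kappa:=\frac{1-\mu}{2},\qquad \omega:=\frac{\kappa}{L},\qquad K:=L+\frac1\omega,\qquad
 \norm{z}_\omega^2:=\norm x^2+\omega^2\norm P^2 .
\]
This norm comes from an inner product, and its projection onto $\Zset$ is $\Pi_\Zset=(\Pi_\Xset,\Pi_\Pset)$.

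\begin{lemma}[Joint contraction and quadratic bias]\label{lem:joint}
Under Assumptions~\ref{ass:maps} and~\ref{ass:smooth}, all $z\in\Zset$ and $y\in\Yset$ satisfy
\[
 \norm{\Phi(z,y)-z^*(y)}_\omega\le(1-\kappa)\norm{z-z^*(y)}_\omega,
 \qquad
 \norm{H(z,y)-h(y)}\le K\norm{z-z^*(y)}_\omega^2 .
\]
\end{lemma}

Both bounds come from a single inequality; see Appendix~\ref{app:lemmas}.

\subsection{The Tikhonov step}

Given an estimate $\widehat H_k$ of $h(Y_k)$, the algorithms of \cite{SA} perform
\begin{equation}\label{eq:slow}
 Y_{k+1}=\Pi_\Yset\bigl[Y_k+\beta\bigl(\widehat H_k-Y_k+\lambda(u-Y_k)\bigr)\bigr].
\end{equation}
Denote the bias by $b_k:=\E_k\widehat H_k-h(Y_k)$ and the noise by $\zeta_k:=\widehat H_k-\E_k\widehat H_k$. The exact step is
\[
 S(y):=(1-\beta-\theta)y+\beta h(y)+\theta u,\qquad \theta:=\beta\lambda .
\]

\begin{lemma}[Anchored step]\label{lem:slow}
Let Assumption~\ref{ass:maps} hold, with $0<\beta\le1/2$ and $0<\lambda\le1$. Then $S$ is a $(1-\theta)$-contraction of $\Yset$. If $y_\lambda$ is its fixed point, then for every $y\in\Yset$,
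\begin{align}
 \norm{h(y)-y}&\le\lambda D+2\norm{y-y_\lambda},\label{eq:res}\\
 \E_k\norm{Y_{k+1}-S(y)}^2&\le\bigl((1-\theta)\norm{Y_k-y}+\beta\norm{b_k}\bigr)^2+\beta^2\E_k\norm{\zeta_k}^2 .\label{eq:step}
\end{align}
If also $\E\norm{b_k}^2\le\epsilon_H^2$ and $\E\norm{\zeta_k}^2\le\sigma_H^2$ for $k<N$, then
\begin{equation}\label{eq:outer}
 \E\norm{h(Y_N)-Y_N}^2\le2\lambda^2D^2+8\left(D^2e^{-N\beta\lambda}+\sigma_H^2\frac\beta\lambda+\frac{\epsilon_H^2}{\lambda^2}\right).
\end{equation}
\end{lemma}

Appendix~\ref{app:lemmas} contains the proof. It works for any $\sigma$-fields $\F_k$ that make $Y_k$ measurable, so \eqref{eq:outer} recovers \cite[Theorem~7.1]{SA}.

\begin{remark}[The fixed-schedule barrier]
The lower bound \cite[Theorem~4.1]{SA} is independent of what follows, but its example can be checked quickly. Consider $Y_{k+1}=(1-\beta_k)Y_k+\beta_kh(Y_k)$ with $\beta_k\in(0,1)$ and $B_N:=\sum_{k<N}\beta_k(1-\beta_k)\ge1/8$. Take $f=0$, and let $g(x,y)=h(y)$ rotate the unit disk so that $\norm{h(y)-y}^2=c\norm y^2$, where $c=1/(2B_N)\le4$. Then $\norm{Y_k}^2-\norm{Y_{k+1}}^2=c\beta_k(1-\beta_k)\norm{Y_k}^2\le c\beta_k(1-\beta_k)$. Summing from $\norm{Y_0}=1$ gives $\norm{Y_N}^2\ge1/2$, and so $\norm{h(Y_N)-Y_N}^2\ge1/(4B_N)$.
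\end{remark}

\section{Nested algorithms and their total-sample guarantees}

Fix $t_0\ge\eta_0\ge1/(1-\mu)$ and put $\eta_t:=\eta_0/(t+t_0)$. At slow iteration $k$, the nested method starts from any $X_{k,0}\in\Xset$ and computes
\[
 X_{k,t+1}=\Pi_\Xset\bigl[X_{k,t}+\eta_t\bigl(\mathsf F(X_{k,t},Y_k)-X_{k,t}\bigr)\bigr],\qquad 0\le t<n .
\]
With $\bar X_k:=X_{k,n}$, it then applies \eqref{eq:slow} using one of
\[
 \widehat H_k^{\rm raw}:=\mathsf G(\bar X_k,Y_k),\qquad
 \widehat H_k^{\rm corr}:=\mathsf G(\bar X_k,Y_k)+P_*(Y_k)\bigl(\mathsf F(\bar X_k,Y_k)-\bar X_k\bigr).
\]
Thus $N$ slow iterations use $T\asymp Nn$ samples. As in \cite{SA}, a separate oracle supplies $P_*$.

\begin{theorem}[Nested rates under bounded variance]\label{thm:nested}
Let Assumptions~\ref{ass:maps} and~\ref{ass:noise} hold. Fix $\tau\in(0,3/4)$ and set $\beta=N^{-\tau}$, $\lambda=N^{-\tau/3}$. Then
\[
 \E\norm{h(Y_N)-Y_N}^2\le C_\tau N^{-2\tau/3}
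\]
in each of the following cases:
\begin{enumerate}
\item[(a)] the oracle is $\widehat H^{\rm raw}_k$, each $g(\cdot,y)$ is $L_g$-Lipschitz on $\Xset$, and $n=\lceil N^{4\tau/3}\rceil$;
\item[(b)] the oracle is $\widehat H^{\rm corr}_k$, Assumption~\ref{ass:smooth} holds, and $n=\lceil N^{2\tau/3}\rceil$.
\end{enumerate}
In total samples, the bounds are $O(T^{-2\tau/(3+4\tau)})$ and $O(T^{-2\tau/(3+2\tau)})$. As $\tau\uparrow3/4$, they give $T^{-1/4+o(1)}$ and $T^{-1/3+o(1)}$, respectively.
\end{theorem}

We prove this in Appendix~\ref{app:nested}.

\section{The single-loop one-half exponent}

The single-loop method of \cite{SA} applies \eqref{eq:slow} together with
\begin{equation}\label{eq:single}
\begin{aligned}
 X_{k+1}&=\Pi_\Xset\bigl[X_k+\alpha\bigl(\mathsf F(X_k,Y_k)-X_k\bigr)\bigr],\\
 P_{k+1}&=\Pi_\Pset\bigl[P_k+\alpha\bigl(\mathsf C(X_k,Y_k)-P_k\mathsf A(X_k,Y_k)\bigr)\bigr],\\
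 \widehat H_k&=\mathsf G(X_k,Y_k)+P_k\bigl(\mathsf F'(X_k,Y_k)-X_k\bigr),
\end{aligned}
\end{equation}
where $\mathsf F'$ is a second sample of $f$. The two trackers share one stepsize, as they do in \cite[Theorem~8.1]{SA}. After $N$ iterations the method has used $T=5N$ samples.

\begin{theorem}[Single-loop rate under bounded variance]\label{thm:single}
Let Assumptions~\ref{ass:maps}--\ref{ass:online} hold. For all $\alpha,\beta,\lambda\in(0,1]$ and $N\ge1$,
\begin{equation}\label{eq:main}
 \E\norm{h(Y_N)-Y_N}^2\le C\left(\lambda^2+e^{-N\beta\lambda}+\frac\beta\lambda+\frac{\Lambda^2}{\lambda^2}\right),
 \qquad \Lambda:=\alpha+\frac{\beta^2}{\alpha^2}.
\end{equation}
In particular, for $0<\eps\le1/4$, the choice
\[
 \alpha=N^{-1/2+\eps},\qquad\beta=N^{-3/4+3\eps},\qquad\lambda=N^{-1/4+\eps}
\]
gives $\E\norm{h(Y_N)-Y_N}^2\le C_\eps T^{-1/2+6\eps}$.
\end{theorem}

The proof, in Appendix~\ref{app:single}, follows the potential
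\[
 R_k=\sqrt{\norm{Y_k-y_\lambda}^2+\delta^2}+w\norm{(X_k,P_k)-z^*(Y_k)}_\omega^2,
 \qquad \delta\asymp\sqrt{\beta/\lambda},\quad w\asymp\beta/\alpha .
\]
The parameter $\delta$ rounds off the corner of the norm at $y_\lambda$, where centered noise would otherwise raise the mean by order $\beta$.

\begin{remark}[The mean-square bias can be large]\label{rem:example}
The proof in \cite{SA} passes through $\E\norm{b_k}^2=O(\Lambda^2)$ for large $k$. No such bound holds with a constant depending only on our data. Take $\Xset=\Yset=[-1,1]$, $f=0$, $g(x,y)=x^2$ and $\Pset=\{0\}$, so that $b_k=X_k^2$. Let $\mathsf F$ equal $\pm1/\alpha$ with probability $\alpha^2/2$ each, and $0$ otherwise. Its variance is $1$. At each step, one of the two jumps sends $|X|$ to $1$. Splitting according to the time of the last jump gives
\[
 \liminf_{k\to\infty}\E X_k^4\ge\frac{\alpha^2}{2}\sum_{j\ge0}(1-\alpha^2)^j(1-\alpha)^{4j}\ge\frac{\alpha}{10},
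\]
whereas $\Lambda^2=4\alpha^2$ for $\beta=\alpha^{3/2}$.
\end{remark}

Lowering $\delta$ or $w$ can only lower the potential. The argument therefore extends to decreasing stepsizes, as Appendix~\ref{app:anytime} shows.

\begin{theorem}[Anytime rate]\label{thm:anytime}
Let Assumptions~\ref{ass:maps}--\ref{ass:online} hold. In iteration $k$ of \eqref{eq:slow} and \eqref{eq:single}, use
\[
 \alpha_k=(k+1)^{-1/2},\qquad\beta_k=(k+1)^{-3/4},\qquad\lambda_k=(k+1)^{-1/4}.
\]
Then $\E\norm{h(Y_N)-Y_N}^2\le CN^{-1/2}$ for every $N\ge1$.
\end{theorem}

\section{Conclusion}

The accelerated rates of Sarkar and Aggarwal require control of the squared tracking error only in conditional mean. Its fluctuations reach the slow iterate at the scale of the slow oracle's own noise. Treating them as noise removes the fourth-moment recursions and the burn-in, and one weighted norm removes the separate analysis of the preconditioner. The compact projections and the access to $P_*$ or to derivative samples are retained from \cite{SA}.

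\appendix

\section{Proofs of Lemmas~\ref{lem:joint} and~\ref{lem:slow}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:joint}]
Fix $y$ and omit it from the notation. Let $a=\norm{x-x^*}$ and $p=\norm{P-P_*}$. The definition of $P_*$ says that $J(x^*,P_*)=P_*$, so $J(x^*,P)-P_*=(P-P_*)\nabla_xf(x^*)$. Hence every $x'$ on the segment $[x^*,x]$ satisfies
\begin{equation}\label{eq:J}
 \norm{J(x',P)-P_*}\le La+\mu p .
\end{equation}
Take $x'=x$. Since $\omega L=\kappa$, the triangle inequality in $\R^2$ gives
\[
 \norm{\Phi(z)-z^*}_\omega\le\norm{(\mu a,\ \mu\omega p+\kappa a)}\le(\mu+\kappa)\norm{z-z^*}_\omega ,
\]
and $\mu+\kappa=1-\kappa$. Next, $H(x^*,P)=h$ for every $P$, and $\nabla_xH=J-P$ has norm at most $La+2p$ on the segment, by \eqref{eq:J}. Therefore
\[
 \norm{H(z)-h}\le La^2+2ap\le K(a^2+\omega^2p^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:slow}]
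The point $S(y)$ is a convex combination of $y,h(y),u\in\Yset$, and $S$ has Lipschitz constant at most $(1-\beta-\theta)+\beta=1-\theta$. Its fixed point satisfies $h(y_\lambda)-y_\lambda=\lambda(y_\lambda-u)$. Since $h-I$ is $2$-Lipschitz, \eqref{eq:res} follows.

The update is $Y_{k+1}=\Pi_\Yset[S(Y_k)+\beta b_k+\beta\zeta_k]$. Projection does not increase the distance to $S(y)\in\Yset$, and $\E_k\zeta_k=0$. This gives \eqref{eq:step}.

Finally, take $y=y_\lambda$ in \eqref{eq:step} and write $\beta=\theta/\lambda$. Convexity of the square yields
\[
 \E\norm{Y_{k+1}-y_\lambda}^2\le(1-\theta)\E\norm{Y_k-y_\lambda}^2+\theta\left(\frac{\epsilon_H^2}{\lambda^2}+\sigma_H^2\frac\beta\lambda\right).
\]
Iterating and applying \eqref{eq:res} proves \eqref{eq:outer}.
\end{proof}

\section{Proof of Theorem~\ref{thm:nested}}\label{app:nested}

\begin{proof}
The residual never exceeds $D$, so we may assume that $N$ is large enough for $\beta\le1/2$. Recall that $\F_k$ does not contain the inner samples of iteration $k$. Put $a_t:=\E_k\norm{X_{k,t}-x^*(Y_k)}^2$. Contraction of $f$, centering of the noise, and non-expansiveness of the projection give
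\[
 a_{t+1}\le\bigl(1-(1-\mu)\eta_t\bigr)^2a_t+\sigma^2\eta_t^2 .
\]
Since $0\le1-(1-\mu)\eta_t\le1-1/(t+t_0)$, this implies
\[
 (t+t_0)^2a_{t+1}\le(t+t_0-1)^2a_t+\sigma^2\eta_0^2 .
\]
Summing over $t<n$ and using $a_0\le(\diam\Xset)^2$ shows that $a_n\le C/n$ almost surely.

In case (a), $\norm{b_k}\le L_g\sqrt{a_n}\le Cn^{-1/2}$. In case (b), Lemma~\ref{lem:joint} with $P=P_*(Y_k)$ gives
\[
 \norm{b_k}\le\E_k\norm{H(\bar X_k,P_*(Y_k),Y_k)-h(Y_k)}\le Ka_n\le C/n .
\]
In both cases the choice of $n$ makes $\norm{b_k}\le C\lambda^2$. Also $\E\norm{\zeta_k}^2\le\E\|\widehat H_k-h(Y_k)\|^2\le C$, by Assumption~\ref{ass:noise}, the same Lipschitz or quadratic bound, and compactness. Now \eqref{eq:outer}, with $\beta=\lambda^3$, bounds the mean-square residual by
\[
 C\bigl(\lambda^2+e^{-N^{1-4\tau/3}}\bigr)\le C_\tau N^{-2\tau/3}.
\]
Substituting $T\asymp Nn$ gives the total-sample bounds.
\end{proof}

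Assumption~3.7 of \cite{SA} also allows an estimate $\widehat P_k$ of $P_*(Y_k)$, formed before the slow samples are drawn. It requires the products $(\widehat P_k-P_*)(f-\bar X_k)$ and $(\widehat P_k-P_*)(\mathsf F-f)$, evaluated at $(\bar X_k,Y_k)$, to have second moments $O(n^{-2})$ and $O(1)$. The second product is conditionally centered. By Jensen's inequality we still have $\epsilon_H=O(1/n)$ and $\sigma_H=O(1)$, so the proof covers this variant too.

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}

\begin{proof}
If $\beta>\kappa\alpha/2$, then $\Lambda^2/\lambda^2\ge(\kappa/2)^4$, and \eqref{eq:main} holds because the residual is at most $D$. We may thus assume
\[
 \theta\le\beta\le\kappa\alpha/2\le1/4 .
\]
Put $Z_k:=(X_k,P_k)$, $e_k:=Z_k-z^*(Y_k)$, $v_k:=\norm{e_k}_\omega^2$ and $d_k:=\norm{Y_k-y_\lambda}$. The first two lines of \eqref{eq:single} read
\[
 Z_{k+1}=\Pi_\Zset\bigl[(1-\alpha)Z_k+\alpha\Phi(Z_k,Y_k)+\alpha\xi_k\bigr],\qquad\E_k\xi_k=0 .
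\]
As $\Pset$ is bounded, some constant $s$ satisfies $\E_k\norm{\xi_k}_\omega^2\le s^2$ and $\E_k\norm{\zeta_k}^2\le s^2$. Lemma~\ref{lem:joint} gives $\norm{b_k}\le Kv_k$ and $\norm{\Phi(Z_k,Y_k)-Z_k}_\omega\le2\norm{e_k}_\omega$. Both are bounded by compactness, so
\begin{equation}\label{eq:incr}
 \E_k\norm{Z_{k+1}-Z_k}_\omega^2\le C\alpha^2,\qquad \E_k\norm{Y_{k+1}-Y_k}^2\le C\beta^2 .
\end{equation}
Define
\[
 R_k:=r_k+wv_k,\qquad r_k:=\sqrt{d_k^2+\delta^2},\qquad
 \delta:=s\sqrt{\beta/\lambda},\qquad w:=\frac{2K\beta}{\kappa\alpha}\le K .
\]

\medskip\noindent\emph{Step 1: the mean of the fast term.}
By Lemma~\ref{lem:joint},
\[
 \E_k\norm{Z_{k+1}-z^*(Y_k)}_\omega^2\le(1-\kappa\alpha)^2v_k+s^2\alpha^2 .
\]
Since $z^*$ is Lipschitz, \eqref{eq:incr} gives $\E_k\norm{z^*(Y_k)-z^*(Y_{k+1})}_\omega^2\le C\beta^2$. Combine the two bounds using $(a+c)^2\le a^2/(1-t)+c^2/t$ with $t=\kappa\alpha\le1/2$:
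\begin{equation}\label{eq:v}
 \E_kv_{k+1}\le(1-\kappa\alpha)v_k+C\alpha\Lambda .
\end{equation}

\medskip\noindent\emph{Step 2: the mean of the slow term.}
Note that $s^2\beta^2=\theta\delta^2$. Jensen's inequality, \eqref{eq:step} with $y=y_\lambda$, and the triangle inequality in $\R^2$ give
\begin{equation}\label{eq:r}
\begin{aligned}
 \E_kr_{k+1}
 &\le\sqrt{\bigl((1-\theta)d_k+K\beta v_k\bigr)^2+(1+\theta)\delta^2}\\
 &\le\norm{(1-\theta)(d_k,\delta)+(K\beta v_k,\,2\theta\delta)}\\
 &\le(1-\theta)r_k+K\beta v_k+2\theta\delta .
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: cancellation.}
Add $w$ times \eqref{eq:v} to \eqref{eq:r}. The coefficient of $v_k$ is
\[
 K\beta+w(1-\kappa\alpha)=w(1-\kappa\alpha/2)\le w(1-\theta).
\]
Since $w\alpha\le C\beta=C\theta/\lambda$, we obtain
\begin{equation}\label{eq:mean}
 0\le\E_kR_{k+1}\le(1-\theta)R_k+\theta\bigl(2\delta+C\Lambda/\lambda\bigr).
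\end{equation}

\medskip\noindent\emph{Step 4: the variance.}
We have
\[
 |r_{k+1}-r_k|\le\norm{Y_{k+1}-Y_k},\qquad
 |v_{k+1}-v_k|\le C\norm{e_{k+1}-e_k}_\omega ,
\]
the latter because $e_k$ and $e_{k+1}$ are bounded. By \eqref{eq:incr}, the Lipschitz property of $z^*$, and $\beta\le\alpha$,
\begin{equation}\label{eq:var}
 \Var_kR_{k+1}\le\E_k(R_{k+1}-R_k)^2\le C\beta^2+Cw^2\alpha^2\le C\beta^2 .
\end{equation}

\medskip\noindent\emph{Conclusion.}
Square \eqref{eq:mean} using convexity, and add \eqref{eq:var}. As $\beta^2=\theta\beta/\lambda$,
\begin{equation}\label{eq:R}
 \E_kR_{k+1}^2\le(1-\theta)R_k^2+C\theta\left(\frac\beta\lambda+\frac{\Lambda^2}{\lambda^2}\right).
\end{equation}
Iterating from $R_0^2\le C(1+\beta/\lambda)$ gives $\E R_N^2\le C(e^{-N\theta}+\beta/\lambda+\Lambda^2/\lambda^2)$. Since $d_N\le R_N$, \eqref{eq:res} proves \eqref{eq:main}.

For the stated parameters,
\[
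 \lambda^2=\frac\beta\lambda=N^{-1/2+2\eps},\qquad N\beta\lambda=N^{4\eps},\qquad \Lambda\le2N^{-1/2+4\eps}.
\]
Each term of \eqref{eq:main} is then at most $C_\eps N^{-1/2+6\eps}$, and $T=5N$.
\end{proof}

\section{Proof of Theorem~\ref{thm:anytime}}\label{app:anytime}

This extension is not needed for any result above.

\begin{proof}
The quantities of Appendix~\ref{app:single} become
\[
 \theta_k=\frac1{k+1},\qquad\Lambda_k=2\lambda_k^2,\qquad\delta_k=s\lambda_k,\qquad w_k=\frac{2K}{\kappa}\lambda_k .
\]
Let $k_0$ be the first index with $\lambda_{k_0}\le\kappa/2$, so that $\beta_k\le\kappa\alpha_k/2$ for $k\ge k_0$. Horizons $N\le k_0$ are covered by the bound $D$ on the residual. Let $S_k$ be the exact step with parameters $\beta_k,\lambda_k$. Define $\bar y_{k_0}:=u$ and $\bar y_{k+1}:=S_k(\bar y_k)$, and now take
\[
 d_k:=\norm{Y_k-\bar y_k},\qquad R_k:=\sqrt{d_k^2+\delta_k^2}+w_kv_k .
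\]

The derivation of \eqref{eq:R} used $y_\lambda$ in two places. In Step~2, we now apply \eqref{eq:step} with $y=\bar y_k$. In Step~4, the bound on $|r_{k+1}-r_k|$ gains the term $\norm{\bar y_{k+1}-\bar y_k}\le2D\beta_k$, which preserves \eqref{eq:var}. So \eqref{eq:R} holds with the weights $\delta_k,w_k$ on both sides. Passing to $\delta_{k+1},w_{k+1}$ only lowers its left side. Hence
\[
 (k+1)\E R_{k+1}^2\le k\,\E R_k^2+C(k+1)^{-1/2},
\]
and summing over $k_0\le k<N$ gives $\E R_N^2\le CN^{-1/2}$.

It remains to bound the residual at $\bar y_N$. Let $q_k:=h(\bar y_k)-\bar y_k+\lambda_k(u-\bar y_k)$, so that $\bar y_{k+1}-\bar y_k=\beta_kq_k$. Then
\[
 q_{k+1}=\frac{S_k(\bar y_{k+1})-S_k(\bar y_k)}{\beta_k}+(\lambda_{k+1}-\lambda_k)(u-\bar y_{k+1}).
\]
The map $S_k$ is a $(1-\theta_k)$-contraction, and $0\le\lambda_k-\lambda_{k+1}\le(k+1)^{-5/4}$. Therefore
\[
 (k+1)\norm{q_{k+1}}\le k\norm{q_k}+D(k+1)^{-1/4},
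\]
and summing gives $\norm{q_N}\le CN^{-1/4}$. The theorem follows from
\[
 \norm{h(Y_N)-Y_N}\le\norm{q_N}+\lambda_ND+2R_N .\qedhere
\]
\end{proof}

\end{document}
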